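# Active Learning for Single Neuron Models without Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic active learning of a single neuron $f(\langle w,x\rangle)$ from $n$ arbitrary points in $\mathbb R^d$. Known guarantees for Lipschitz non-linearities carry an additive error term, and Gajjar, Hegde and Musco showed that for the ReLU this term cannot be removed. We ask which other non-linearities need it.

The absolute value does not. For this non-linearity, which corresponds to real phase retrieval, we obtain a pure $(1+\varepsilon)$ relative error guarantee from $\tilde O(d^2/\varepsilon^2)$ labels, and we prove a matching $\Omega(d^2/\varepsilon^2)$ lower bound. Adaptivity is essential: every non-adaptive method, including leverage score sampling, needs $\Omega(n)$ labels even when $d=3$. More generally, among Lipschitz non-linearities with finitely many monotone pieces, we determine exactly which admit relative error from a number of labels independent of $n$, both with and without adaptivity.

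## 1 Introduction

A single neuron model is a function $x\mapsto f(\langle w,x\rangle)$, where $f:\mathbb R\to\mathbb R$ is a known non-linearity. Given a data matrix $X\in\mathbb R^{n\times d}$ and labels $y\in\mathbb R^n$, the best squared error of such a model is
$$OPT=\inf_w\|f(Xw)-y\|^2 .$$
When each label requires a simulation or an experiment, we would like to compete with $OPT$ while reading few entries of $y$. We work in the agnostic setting, where neither $X$ nor $y$ is restricted.

For linear regression, $O(d/\varepsilon)$ labels give error $(1+\varepsilon)OPT$ [CP19]. Gajjar, Hegde and Musco [GHM23] showed that leverage score sampling also handles every $L$-Lipschitz $f$, with error
$$C\left(OPT+\varepsilon L^2\|Xw^*\|^2\right),\tag{1}$$
where $w^*$ is a minimizer. The second term can be arbitrarily larger than the first. They justify it by proving that pure relative error for the ReLU takes $2^{\Omega(d)}$ labels.

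That proof hides almost all of the data on the flat half of the ReLU. It says nothing about the absolute value, which is another of their motivating examples and has no flat part. This leads to our question: *for which non-linearities is the additive term necessary?* The answer depends on a distinction drawn in a footnote of [GHM23], between experimental design, where all queries are fixed in advance, and adaptive active learning.

### 1.1 Our Contributions

**Problem 1 (Relative Error Regression).** Given $f$, $X$, a factor $C>1$, and query access to $y$, return $\hat w$ such that $\|f(X\hat w)-y\|^2\le C\cdot OPT$ with probability at least $9/10$.

**Definition 1 (Fold).** A function $f$ is a *$k$-fold* if $\mathbb R$ can be cut into consecutive closed intervals $I_1,\dots,I_k$ such that $f$ changes direction at each cut and, after $f$ is multiplied by a constant,
$$|a-a'|\le|f(a)-f(a')|\le L|a-a'|\qquad\text{for all } l \text{ and all } a,a'\in I_l .$$

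The $1$-folds are the bi-Lipschitz functions, such as the leaky ReLU. The absolute value is a $2$-fold. Throughout, constants may depend on $f$, and $\tilde O$ hides powers of $\log(2d/\varepsilon)$. It never hides a dependence on $n$ or on the magnitudes of the entries of $X$ and $y$.

**Theorem 1 (Main Result).** Let $f$ be a $k$-fold and $\varepsilon\in(0,1)$. There is an adaptive algorithm (Algorithm 1) that solves Problem 1 with $C=1+\varepsilon$ using $\tilde O(d^q/\varepsilon^2)$ queries, where $q=k$ for $k\le2$ and $q=32k$ otherwise. In particular, $\tilde O(d^2/\varepsilon^2)$ queries suffice for
$$\big\||X\hat w|-y\big\|^2\le(1+\varepsilon)\min_w\big\||Xw|-y\big\|^2 .$$

For every $2$-fold this bound is optimal up to logarithmic factors, and no experimental design comes close to it.

**Theorem 2 (Lower Bounds).** Let $f$ be a $k$-fold with $k\ge2$.

(a) For all large $d$, any algorithm for Problem 1 needs $\Omega(d^2/\varepsilon^2)$ queries when $C=1+\varepsilon$, and $\Omega(d^2)$ queries for any $C$. If a level set of $f$ contains an arithmetic progression with $s\ge2$ terms, then $d^2$ can be replaced by $d^s$.

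(b) For every $C$ and $n$, there is an $X\in\mathbb R^{n\times3}$ on which any non-adaptive algorithm needs at least $4n/5$ queries.

A zigzag with zeros $1,\dots,k$ has $s=k$, so the worst-case exponent for $k$-folds is $\Theta(k)$. Our last result shows that Theorem 1 covers every non-constant, piecewise monotone Lipschitz function for which a bound independent of $n$ is possible.

**Theorem 3 (Trichotomy).** Let $f$ be non-constant, Lipschitz, and monotone on each of finitely many intervals covering $\mathbb R$.

1. If $f$ is a $1$-fold, then $O(d\log(2d))$ non-adaptive queries solve Problem 1 with $C=O(L^2)$.
2. If $f$ is a $k$-fold with $k\ge2$, then $\mathrm{poly}(d)$ adaptive queries suffice for any fixed $C>1$, while non-adaptive algorithms need $\Omega(n)$.
3. If $f$ is not a fold, then for every $C$ the adaptive query complexity is unbounded as $n\to\infty$, already for $d=2$.

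The third case includes the ReLU, sigmoid, softplus and GELU.

### 1.2 Related Work

The $\tilde O(d^2/\varepsilon^4)$ query bound for (1) in [GHM23] was improved to $\tilde O(d/\varepsilon^2)$ in [GTX+24]. Li and Tai [LT25] reduced the leading factor to $1+\varepsilon$ at the same cost, and [ILTW26] extends this to unknown $f$. All of these algorithms are non-adaptive and keep the additive term. Theorem 2(b) shows that non-adaptive algorithms cannot drop it for the absolute value. For linear regression under arbitrary constraints, by contrast, non-adaptive sampling does give relative error [GKM+26].

Lifting $w$ to $ww^T$ is standard in phase retrieval [CSV13]. If $OPT=0$, it solves our problem for the absolute value non-adaptively, by querying rows whose matrices $x_ix_i^T$ span all the others. With noise this fails, because squaring multiplies each residual by an unknown factor. Error bounds for the unsquared loss are known for random designs (see, e.g., [XX22]). Adaptivity has also been studied for noiseless phaseless interpolation [PS26]. We know of no earlier relative error bound for arbitrary designs.

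Several of our tools come from elsewhere. Replacing a constraint by a low-degree polynomial is a method from the sparsification of constraint satisfaction problems [JP19]. Lemma 4 is a form of known results on volumetric spanners [HK16, BMV23] and on online leverage scores of integer matrices [WY22]. The row grouping in Lemma 5 adapts arguments for robust losses [CWW19, MMWY22], and regularizing by entropies at several scales appears in [BCL+18]. Our elimination bound is in the spirit of the eluder dimension [RV13]. Our lower bounds hide a single label or block of labels, as in [GHM23, ILTW26].

## 2 Preliminaries

**Notation.** Norms are Euclidean, and $x_i$ is the $i$th row of $X$. We assume without loss of generality that $X$ has rank $d$, and write $F(w)=f(Xw)$. A fold is $L$-Lipschitz and satisfies $|f(a)|\to\infty$ as $|a|\to\infty$, so a minimizer $w^*$ exists. We set $r=\sqrt{OPT}$.

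**Importance Sampling.** Given a probability vector $p$, a sampling matrix $S$ has $m$ independent rows, each equal to $e_i^T/\sqrt{mp_i}$ with probability $p_i$. It satisfies $\mathbb E\|Sv\|^2\le\|v\|^2$ for every $v$. The leverage scores $\tau_i=\max_{w\neq0}\langle x_i,w\rangle^2/\|Xw\|^2$ sum to $d$.

**Lemma 1 (Subspace Embedding, [Woo14, Theorem 17]).** Let $p_i=\tau_i/d$. For some $m=O(d\log(2d))$ with $m\ge d$, with probability $99/100$ we have $\|SXw\|^2\ge\frac12\|Xw\|^2$ for all $w$.

We fix this $m$ and set $D=(km+1)^q=\tilde O(d^q)$.

**Properties of Folds.** Let $z_l(b)$ be the point of $I_l$ at which $f$ is closest to $b$. Since $f(z_l(b))$ is the projection of $b$ onto the interval $f(I_l)$,
$$|f(a)-b|\ge|a-z_l(b)|+|f(z_l(b))-b|\qquad\text{for }a\in I_l.\tag{2}$$
A fold need not be close to any polynomial. However, a polynomial can test whether its value is near a given label.

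**Lemma 2 (Polynomial Test).** There is a constant $K\ge1$ with the following property. For every $b\in\mathbb R$ and $t>0$ there is a real polynomial $P_{b,t}$ of degree at most $q$ such that, for all $a$, with $\delta=|f(a)-b|/t$,
$$|P_{b,t}(a)|\le K\max(\delta,\delta^q),\qquad\text{and}\qquad|P_{b,t}(a)|\ge1\ \text{ if }\delta\ge1 .$$

For the absolute value and $b\ge0$, a constant multiple of $(a^2-b^2)/(t(t+2b))$ works. The general proof is in the appendix.

**Short Combinations.** We call $\sum_jc_jv_j$ a *short combination* of the vectors $v_j$ if $\|c\|\le1$. Let $\phi(w)$ be the vector of all monomials in $w$ of degree at most $q$. Its dimension is at most $D$.

**Lemma 3 (Domination).** If $\phi(w)$ is a short combination of $\phi(w_1),\dots,\phi(w_s)$, then for every $x\in\mathbb R^d$ and $b\in\mathbb R$,
$$(f(\langle x,w\rangle)-b)^2\le K^2\sum_j(f(\langle x,w_j\rangle)-b)^2 .$$

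*Proof.* Suppose not. Let $t=|f(\langle x,w\rangle)-b|>0$ and $\delta_j=|f(\langle x,w_j\rangle)-b|/t$, so that $\sum_j\delta_j^2<K^{-2}$. Since $P_{b,t}(\langle x,w\rangle)$ is linear in $\phi(w)$, Lemma 2 gives
$$1\le|P_{b,t}(\langle x,w\rangle)|\le\sum_j|c_j|K\delta_j<1,$$
a contradiction. ∎

**Lemma 4 (Spanners).**

(a) Any finite family of vectors in $\mathbb R^D$ has a subfamily of size at most $2D$ of which every member of the family is a short combination.

(b) A sequence in $\{0,1\}^D$ in which no term is a short combination of earlier terms has length at most an integer $T=O(D\log D)$.

We include a proof in the appendix. The symbol $T$ keeps this meaning throughout.

## 3 Main Result

The algorithm starts with leverage score sampling, but uses the sample to build a list of candidates. It then reduces the list to one coarse solution, estimates that solution's error, and refines it. Let
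$$\eta=\frac1{3K\sqrt T},\qquad\varepsilon'=\frac{\varepsilon}{200},\qquad j_{\max}=\lceil c\log(2d/\varepsilon)\rceil,$$
where $c$ is a large constant. Let $\mathcal Z$ be an $(\varepsilon'/L)$-net of $\{\zeta:\|X\zeta\|\le5\}$ in the norm $\|X\zeta\|$, of size at most $(1+10L/\varepsilon')^d$.

> **Algorithm 1: Relative Error Active Learning for Folds**
>
> **input:** a $k$-fold $f$, a matrix $X$, query access to $y$, and accuracy $\varepsilon$.
>
> 1. *List.* Draw $S$ as in Lemma 1 and query its indices $i_1,\dots,i_m$. For $\sigma\in[k]^m$, let $a_\sigma\in\mathbb R^m$ have entries $z_{\sigma_j}(y_{i_j})/\sqrt{mp_{i_j}}$, and set $w_\sigma=(SX)^+a_\sigma$. Let $\mathcal W=\{w_\sigma:\sigma\in[k]^m\}$.
> 2. *Eliminate.* Set $V=\mathcal W$. While $F$ is not constant on $V$, take a farthest pair $v,v'\in F(V)$ and query an index $i$ drawn with probability proportional to $(v_i-v_i')^2$. Delete every $w\in V$ with $|F(w)_i-y_i|>\eta|v_i-v_i'|$, unless this would empty $V$, in which case exit the loop. Afterwards pick any $w_0\in V$.
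> 3. *Estimate.* Compute $\rho_0$ as in Claim 3. If $\rho_0=0$, return $w_0$.
> 4. *Refine.* For $j=0,\dots,j_{\max}$, let $\rho_j=2^{-j}\rho_0$ and
> $$\mathcal N_j=\{w_j\}\cup\{w\in\mathcal W+\rho_j\mathcal Z:\|F(w)-F(w_j)\|\le\rho_j\}.$$
> Obtain $w_{j+1}$ from Lemma 6, applied to $\mathcal N_j$ with $u=F(w_j)$, $\rho=\rho_j$ and $\gamma=\varepsilon'/(100(j_{\max}+1))$.
> 5. *Select.* Compare $w_0,\dots,w_{j_{\max}+1}$ as in Section 3.3 and **return** the winner.

We first show that the list contains a good candidate.

**Claim 1.** With probability $49/50$, some $\tilde w\in\mathcal W$ satisfies $\|X(\tilde w-w^*)\|\le15r$, and hence $\|F(\tilde w)-y\|\le16Lr$.

*Proof.* Choose $\sigma$ so that $\langle x_{i_j},w^*\rangle\in I_{\sigma_j}$ for all $j$. By (2) and Markov's inequality, with probability $99/100$,
$$\|a_\sigma-SXw^*\|\le\|S(F(w^*)-y)\|\le10r .$$
The vector $SX(w_\sigma-w^*)$ is an orthogonal projection of $a_\sigma-SXw^*$. Lemma 1 therefore gives $\|X(w_\sigma-w^*)\|\le10\sqrt2\,r$. ∎

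From now on we fix an outcome of Step 1 for which Claim 1 holds. Later steps use fresh randomness.

### 3.1 Coarse Approximation

The list can be exponentially long, and its distances can occupy many different scales. What makes it tractable is that it is a linear image of a set of Boolean vectors. Indeed, $w_\sigma$ is a linear function of the $km$ indicators $\mathbf 1[\sigma_j=l]$. So $\phi(w_\sigma)$ is a fixed linear function of the monomials of degree at most $q$ in these indicators, which form a vector in $\{0,1\}^D$.

Linear maps preserve short combinations. Hence *Lemma 4(b) applies to sequences of vectors $\phi(w)$ with $w\in\mathcal W$*, however ill-conditioned $X$ and $y$ may be.

**Claim 2.** Step 2 makes at most $T$ queries. With probability $99/100$, it ends with $\|F(w_0)-y\|=O(Tr)$.

*Proof.* In each round, one of $v,v'$ differs from $y$ in coordinate $i$ by at least $|v_i-v_i'|/2$. Call a corresponding element of $V$ the witness of that round. Every later witness $w$ survived the round, so $|F(w)_i-y_i|\le\eta|v_i-v_i'|$.

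Suppose there are more than $T$ rounds, and list the first $T+1$ witnesses in reverse order. By Lemma 4(b), the vector $\phi$ of some witness is a short combination of those of at most $T$ witnesses from later rounds. Lemma 3, with that round's $x_i$ and $y_i$, gives $1/4\le K^2T\eta^2=1/9$, a contradiction.

Now let $\tilde r=\|F(\tilde w)-y\|$. A round with $\|v-v'\|=\Delta$ rejects $\tilde w$ only if $(v_i-v_i')^2<(F(\tilde w)_i-y_i)^2/\eta^2$. This has probability at most $\tilde r^2/(\eta\Delta)^2$, which is at most $1/(100T)$ when $\Delta>30KT\tilde r$. So with probability $99/100$, $\tilde w$ stays in $V$ until $F(V)$ has diameter at most $30KT\tilde r$. The output $w_0$ belongs to that set $V$, whatever happens in later rounds. ∎

To refine $w_0$ we need to know its error, at least roughly. This cannot be estimated in general, since one unread label may be enormous. But it can be estimated whenever $w_0$ needs improvement.

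**Claim 3.** Let $\xi=y-F(w_0)$. With $O(T/\varepsilon^2)$ queries we can compute $\rho_0\ge0$ such that, if $\|\xi\|^2>(1+\varepsilon)r^2$, then with probability $99/100$,
$$3\|\xi\|\le\rho_0\le O(\sqrt T/\varepsilon)\|\xi\| .$$

*Proof.* Write $h(w)=F(w)-F(w_0)$. Scan $\mathcal W$ in order of increasing $\|h(w)\|$, and keep $w$ if $\phi(w)$ is not a short combination of the vectors $\phi(w')$ of previously kept points. At most $T$ points are kept. Define
$$s_i=K^2\sum_{w\text{ kept},\ h(w)\ne0}\frac{h(w)_i^2}{\|h(w)\|^2}.$$
Then $\sum_is_i\le K^2T$. By Lemma 3 and the scanning order, $h(w)_i^2\le s_i\|h(w)\|^2$ for every $w\in\mathcal W$.

Since $r\le\|\xi\|$, Claim 1 gives
$$|h(w^*)_i|\le L|\langle x_i,w^*-\tilde w\rangle|+|h(\tilde w)_i|\le15Lr\sqrt{\tau_i}+17L\|\xi\|\sqrt{s_i}\le\sqrt{\Lambda p_i}\,\|\xi\| .$$
Here $p$ is the probability vector proportional to $\tau_i+s_i$, and $\Lambda=(32L)^2\sum_i(\tau_i+s_i)=O(T)$. Both are known to the algorithm.

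Draw $i\sim p$ and let $Z=|\xi_i|/\sqrt{p_i}$, so that $\mathbb EZ^2\le\|\xi\|^2$. Under the hypothesis of the claim,
$$2\sqrt\Lambda\,\|\xi\|\,\mathbb EZ\ge2\langle h(w^*),\xi\rangle=\|\xi\|^2+\|h(w^*)\|^2-r^2\ge\tfrac\varepsilon2\|\xi\|^2 .$$
By Chebyshev's inequality, the mean $\bar Z$ of $\lceil6400\Lambda/\varepsilon^2\rceil$ copies lies in $[\varepsilon\|\xi\|/(8\sqrt\Lambda),\,2\|\xi\|]$ with probability $99/100$. Set $\rho_0=24\sqrt\Lambda\,\bar Z/\varepsilon$. ∎

### 3.2 Local Refinement

Once the scale is known, importance sampling and a union bound over a net $\mathcal N$ would cost about $D\log|\mathcal N|$ queries. For the absolute value this is $d^3$. We replace the product by a sum using a further adaptive procedure. Its analysis rests on the following lemma, which says that the large coordinates of a prediction fall into one of a few small sets.

**Lemma 5 (Containers).** Let $N\ge2$ and let $\mathcal N\subset\mathbb R^d$ be finite. Suppose $h(w)\in\mathbb R^N$ has entries $\omega_j(f(\langle x_j,w\rangle)-u_j)$ with $\omega_j>0$, and $\|h(w)\|\le2$ on $\mathcal N$. Then there are $O(\log^2N)$ indices $a$, each with a number $t_a>0$, a non-empty set $R_a\subseteq[N]$, and a map $w\mapsto J_a(w)\subseteq R_a$, such that for all $w\in\mathcal N$:

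(i) $h(w)_j^2\le4/N+4\sum_at_a^2\,\mathbf 1[j\in J_a(w)]$ for every $j$;

(ii) $t_a^2|J_a(w)|=O(1)$;

(iii) $t_a^2|R_a|\log M_a=O(D\log N)$, where $M_a$ is the number of distinct values of $J_a$.

Running an online learner whose regularizer includes the entropy of each $J_a(w)$ gives the next lemma.

**Lemma 6 (Local Step).** Let $\gamma\in(0,1)$, $u\in\mathbb R^n$ and $\rho>0$. Let $\mathcal N$ be a non-empty finite set with $\|F(w)-u\|\le\rho$ for all $w\in\mathcal N$, and put $A=D+\log|\mathcal N|$. There is an algorithm that makes $\gamma^{-2}A\,\mathrm{polylog}(A/\gamma)$ queries and returns $\hat w\in\mathcal N$ such that, if $\|y-u\|\le\rho$, then
$$\mathbb E\|F(\hat w)-y\|^2\le\min_{w\in\mathcal N}\|F(w)-y\|^2+\gamma\rho^2 .$$

Both lemmas are proved in the appendix.

### 3.3 Proof of Main Result

*Proof of Theorem 1.* Since $\log|\mathcal N_j|=\tilde O(d)$, Steps 1–4 make $\tilde O(D/\varepsilon^2)$ queries.

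We first show that some $w_j$ has loss at most $(1+\varepsilon)r^2$. Suppose that $w_0$ does not. On the events of Claims 2 and 3, we have $r>0$ and $0<\rho_0\le\mathrm{poly}(2d/\varepsilon)\,r$. Thus $\rho_{j_{\max}}<8r$. Moreover, the following invariant holds for $j=0$:
$$\|F(w_j)-y\|\le\rho_j/3.\tag{3}$$

Assume (3) holds for some $j$. Then $r\le\rho_j/3$, so $\|X(w^*-\tilde w)\|\le5\rho_j$. Hence some $w'\in\tilde w+\rho_j\mathcal Z$ has $\|F(w')-F(w^*)\|\le\varepsilon'\rho_j$. By the triangle inequality, $w'\in\mathcal N_j$, and its loss is at most $(r+\varepsilon'\rho_j)^2\le r^2+\varepsilon'\rho_j^2$. By Lemma 6 and Markov's inequality, except with probability $1/(100(j_{\max}+1))$,
$$\|F(w_{j+1})-y\|^2\le r^2+2\varepsilon'\rho_j^2 .$$
If $\rho_j\ge8r$, the right side is at most $(1/64+1/100)\rho_j^2\le\rho_j^2/36$, so (3) holds for $j+1$. At the first $j$ with $\rho_j<8r$, the right side is at most $(1+\varepsilon)r^2$.

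It remains to implement Step 5. To compare two predictions $v\ne v'$, let $g=v-v'$ and draw $i$ with probability $g_i^2/\|g\|^2$. The estimator $\|g\|^2(v_i+v_i'-2y_i)/g_i$ has mean $\|v-y\|^2-\|v'-y\|^2$. Its second moment is at most $\|g\|^2\|v+v'-2y\|^2\le16\mathcal L^2$, where $\mathcal L$ is the larger of the two losses.

An average of $O(j_{\max}^3/\varepsilon^2)$ copies therefore has error at most $\varepsilon\mathcal L/(4(j_{\max}+1))$, except with probability $1/(100(j_{\max}+1))$. We scan the candidates, always retaining the apparent winner. The $j_{\max}+1$ comparisons lose a total factor of at most $(1-\varepsilon/4)^{-1}\le1+\varepsilon$.

The failure probabilities sum to at most $6/100$, and the output has loss at most $(1+\varepsilon)^2OPT$. Running the algorithm with $\varepsilon/3$ proves the theorem. ∎

## 4 Lower Bounds

We use one observation repeatedly. Suppose label vectors $y^1,\dots,y^M$ differ from a vector $y^0$ on pairwise disjoint sets, and no output is valid for more than $M'$ of them. A deterministic algorithm with $Q$ queries behaves as it does on $y^0$ for all but $Q$ of these vectors. Averaging over the random bits, any algorithm for Problem 1 needs
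$$Q\ge0.9M-M'.\tag{4}$$

*Proof of Theorem 2(a).* Level sets of $f$ are finite, and some level set has two points, so $s=2$ is always available. Taking the last $s$ terms of a maximal progression, we find $\alpha,\delta,b$ with
$$f(\alpha)=f(\alpha+\delta)=\dots=f(\alpha+(s-1)\delta)=b,\qquad\theta:=f(\alpha+s\delta)-b\ne0 .$$
Let $d'=\lfloor(d-1)/s\rfloor$. We use a variable $z_0$ and variables $z_{g,i}$ for $g\in[s]$, $i\in[d']$. A row of $X$ together with its label is written as an equation.

We begin with *constraint rows*. The equation $f(z_0)=f(1)$ has finitely many solutions. By adding finitely many equations $f(cz_0)=f(c)$, we exclude every solution except those with $f(z_0a)=f(a)$ for all $a$. For these, dividing all variables by $z_0$ changes no prediction, so we may assume that an exact solution has $z_0=1$.

Let $\alpha_1<\alpha_2$ be the two smallest points of $f^{-1}(b)$, and let $\alpha_{\max}$ be the largest. For each variable $z=z_{g,i}$, add the equations
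$$f(\alpha_1z_0+(\alpha_{\max}-\alpha_1)z)=b,\qquad f(\alpha_1z_0+(\alpha_2-\alpha_1)z)=b .$$
Together they hold exactly when $z\in\{0,1\}$. For each $g$, add the two equations $f(\alpha_1z_0\pm(\sum_iz_{g,i}-z_0))=b$, which force $\sum_iz_{g,i}=1$. Exact solutions of the constraints now correspond to tuples $J\in[d']^s$.

For each tuple $J$, add a *block* of $B$ copies of the equation $f(\alpha z_0+\delta\sum_gz_{g,J_g})=b$. The solution corresponding to $J$ has residual $\theta$ on block $J$ and zero elsewhere. Let $y^0$ be the label vector. The squared error on the constraint rows is continuous and coercive. So, by compactness, repeating those rows enough times ensures that
$$\|F(w)-y^0\|^2\ge(B-\tfrac12)\theta^2\quad\text{for all }w.\tag{5}$$

For each of the $M=B(d')^s$ block rows $i$, let $y^i=y^0+\sqrt B\,\theta e_i$. This instance has $OPT\le(2B-2\sqrt B)\theta^2$. If $B=1$, then $OPT=0$, so no output is valid for two instances. In that case (4) gives $\Omega(d^s)$ for every $C$.

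For $\varepsilon\le1/4$, take $B=\lfloor1/(16\varepsilon^2)\rfloor$. If $w$ is valid for $y^i$, then $v=(F(w)-y^0)/\theta$ satisfies
$$\|v-\sqrt Be_i\|^2\le2B-\tfrac32\sqrt B .$$
This implies $\|v\|^2\le6B$. Expanding the square and using (5), it also implies $v_i\ge1/2$. Hence $M'\le24B$, and (4) gives $\Omega(d^s/\varepsilon^2)$. ∎

*Proof of Theorem 2(b).* After possibly negating $f$, it has a local minimum $c$. Let $\lambda>0$ be small. For each $i\in[n]$, the intermediate value theorem gives $\alpha_i\in(c-\lambda^i,c)$ with $f(\alpha_i)=f(\alpha_i+\lambda^i)$. Set
$$x_i=\big(\alpha_i,\ \alpha_i+\lambda^i,\ (c-\alpha_i)\lambda^{-2i}\big),\qquad u^j=F(1,0,\lambda^{2j}),\qquad v^j=F(0,1,\lambda^{2j}).$$
Then $v^j_i-u^j_i=f(\alpha_i+\lambda^i+t)-f(\alpha_i+t)$, where $t=(c-\alpha_i)\lambda^{2(j-i)}$. For $i=j$ this equals $f(c+\lambda^j)-f(c)\ge\lambda^j$. For every $i$, its absolute value is at most $\min(L\lambda^i,2Lt)\le2L\lambda^{j+|i-j|}$.

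Consider two label vectors. The first is $u^j$, for which the only valid prediction is $u^j$. The second is $u^j$ with entry $j$ replaced by $v^j_j$. On it, the prediction $u^j$ has loss at least $\lambda^{2j}$, while $v^j$ has loss at most $16L^2\lambda^{2j+2}$. So for small $\lambda$, no output is valid for both.

A non-adaptive algorithm with $Q$ queries reads some index $j$ with probability at most $Q/n$. Its success probabilities on the corresponding pair sum to at most $1+Q/n$. Thus $Q\ge4n/5$. ∎

*Proof of Theorem 3.* Case 1 is Claim 1, since $|\mathcal W|=1$ when $k=1$. Case 2 follows from Theorems 1 and 2.

For case 3, let $\psi(a,\rho)=\max_{|s|\le\rho}|f(a+s)-f(a)|/\rho$. Some monotone piece of $f$ has chords of arbitrarily small slope, so $\inf\psi=0$. We claim that for every $\kappa>0$ there are $a$, $\rho$ and $s\ne0$ such that
$$\psi(a,\rho)<\kappa\sigma,\qquad\text{where }\sigma=|f(a+s)-f(a)|/|s|.\tag{6}$$
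Indeed, $\limsup_{\rho\to\infty}\psi(a,\rho)$ does not depend on $a$, because $f$ is Lipschitz. If it is zero, fix $a,s$ with $\sigma>0$ and take $\rho$ large. If it equals $c>0$, choose $a,\rho$ with $\psi(a,\rho)<\kappa c/2$, and then choose $s$ with $\sigma>c/2$.

Fix $M$, and fix $\gamma>0$ with $CM\gamma^2<1/4$. We construct functions $g_i(t)=\mu_i(f(a_i+c_it)-f(a_i))$ with $\mu_i>0$, and points $t_i$ with $g_i(t_i)\ne0$, such that
$$|g_i(t_j)|<\gamma|g_j(t_j)|\qquad\text{for all }i\ne j\text{ in }[M].\tag{7}$$
The first pair exists because $f$ is non-constant. Given the pairs with index below $j$, let $G$ be a Lipschitz constant for all of the $g_i$, and let $U=\max_{i<j}|t_i|$. Apply (6) and set
$$a_j=a,\qquad c_j=\rho/U,\qquad t_j=s/c_j,\qquad\mu_j=2G/(\gamma\sigma c_j).$$
For $i<j$ we have $\gamma|g_j(t_j)|=2G|t_j|>|g_i(t_j)|$. Also $|g_j(t_i)|\le\mu_j\rho\,\psi(a,\rho)<2G\kappa U/\gamma$, which is below $\gamma|g_i(t_i)|$ for small $\kappa$. This proves (7).

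The inequalities are strict, so after a perturbation and a common rescaling, each $\mu_i^2$ is an integer. Let block $i$ consist of $\mu_i^2$ copies of the row $(a_i,c_i)$, with labels $f(a_i)$ in $y^0$. Obtain $y^j$ by changing the labels of block $j$ to $f(a_j+c_jt_j)$.

On $y^j$, the vector $(1,t_j)$ has loss at most $M\gamma^2g_j(t_j)^2$. A valid prediction is therefore at distance less than $|g_j(t_j)|/2$ from $y^j$. Since $\|y^i-y^j\|^2=g_i(t_i)^2+g_j(t_j)^2$, no output is valid for two instances. By (4), at least $0.9M-1$ queries are needed, and $M$ was arbitrary. ∎

## 5 Discussion and Future Work

Our results concern queries only, and Algorithm 1 searches sets of exponential size. For the absolute value, obtaining any relative error guarantee is NP-hard even when $y$ is known. Indeed, the equations $|w_1|=\dots=|w_d|=1$ and $|\langle c,w\rangle|=0$ encode Partition.

Theorem 1 is specific to real weights. For the complex modulus, take rows $(\lambda^{3i},\lambda^i)$ with labels $\lambda^{3i}$. The vector $(1,\sqrt{-1}\,\lambda^{2j})$ has residual $(\sqrt2-1)\lambda^{3j}$ on row $j$, and at most $\lambda^{3j+|i-j|}$ on row $i$. For small $\lambda$ this gives (7) with one row per block. So complex phase retrieval needs $\Omega(n)$ adaptive queries, already in $\mathbb C^2$.

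Three questions remain open. We have not determined the exact exponent of $d$ for a given fold with $k\ge3$, and Theorem 2(a) suggests that it may depend on the additive structure of the level sets. We do not know how many rounds of adaptivity are needed to reach $\tilde O(d^2/\varepsilon^2)$ queries. Finally, Theorem 3 does not cover functions that change direction infinitely often.

## References

- [BCL+18] S. Bubeck, M. B. Cohen, Y. T. Lee, J. R. Lee, A. Mądry. $k$-server via multiscale entropic regularization. STOC 2018.
- [BMV23] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS 2023.
- [CP19] X. Chen, E. Price. Active regression via linear-sample sparsification. COLT 2019.
- [CSV13] E. Candès, T. Strohmer, V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. Comm. Pure Appl. Math., 2013.
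- [CWW19] K. Clarkson, R. Wang, D. Woodruff. Dimensionality reduction for Tukey regression. ICML 2019.
- [GHM23] A. Gajjar, C. Hegde, C. Musco. Active learning for single neuron models with Lipschitz non-linearities. AISTATS 2023. arXiv:2210.13601.
- [GKM+26] A. Gajjar, S. Kumar, A. Makkar, C. Musco, Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801.
- [GTX+24] A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li, C. Musco. Agnostic active learning of single index models with linear sample complexity. COLT 2024.
- [HK16] E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. JMLR, 2016.
- [ILTW26] C. W. In, Y. Li, W. M. Tai, X. Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287.
- [JP19] B. Jansen, A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. ACM Trans. Comput. Theory, 2019.
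- [LT25] Y. Li, W. M. Tai. Near-optimal active regression of single-index models. ICLR 2025.
- [MMWY22] C. Musco, C. Musco, D. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS 2022.
- [PS26] M. Przybyłek, P. Siedlecki. Information-based complexity vs computational complexity in phaseless polynomial interpolation. arXiv:2603.21008.
- [PT86] A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. Proc. AMS, 1986.
- [RV13] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.
- [Woo14] D. Woodruff. Sketching as a tool for numerical linear algebra. Found. Trends Theor. Comput. Sci., 2014.
- [WY22] D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. FOCS 2022.
- [XX22] Y. Xia, Z. Xu. The performance of the amplitude-based model for complex phase retrieval. arXiv:2204.05492.

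## 6 Appendix

### Proof of Lemma 2

Write $z_l=z_l(b)$ and $\beta_l=|f(z_l)-b|$. Besides (2), we use $|f(a)-b|\le L|a-z_l|+\beta_l$, which holds for all $a$ and $l$.

*Case $k=1$.* Here $\beta_1=0$, and $P(a)=L(a-z_1)/t$ works.

*Case $k=2$.* The two pieces have the same image. So $\beta_1=\beta_2=\beta$, and $z_1=z_2$ if $\beta>0$. Let $\Delta=|z_1-z_2|$ and
$$P(a)=8L^2\left(\frac{(a-z_1)(a-z_2)}{t(t+\Delta)}+\frac\beta t\right).$$
The two terms never have opposite signs. Let $e\le e'$ be the distances from $a$ to the points $z_1,z_2$. Then
$$e+\beta\le\delta t\le Le+\beta,\qquad\max(e,\Delta/2)\le e'\le e+\Delta .$$
It follows that $|P(a)|\le16L^2\max(\delta,\delta^2)$. If $\delta\ge1$, then either $\beta\ge t/2$, or else $e\ge t/(2L)$ and $e'\ge(t+\Delta)/(4L)$. In both cases $|P(a)|\ge1$.

*Case $k\ge3$.* Put $\zeta_l=z_l+\beta_l\sqrt{-1}$, $\delta_l=|a-\zeta_l|/t$ and $\Delta_{lj}=|\zeta_l-\zeta_j|/t$. Each $\delta_l^2$ is a real quadratic in $a$.

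Fix $l$, and divide $[k]\setminus\{l\}$ into classes. Those of the indices $1,k,l-1,l+1$ that are present form singleton classes, and all other indices form one class. Within a class, the numbers $\Delta_{lj}$ agree up to a factor $\Gamma$ that depends only on $f$. To see this for the last class, note that each of its pieces is separated from $I_l$ by a whole piece, so $|\zeta_l-\zeta_j|$ is bounded below. Its pieces are also bounded and $f$ is Lipschitz, so the mutual distances of its points $\zeta_j$ are bounded above, uniformly in $b$.

Order the classes by their smallest $\Delta_{lj}$. Recursively let $m_{lj}$ be one plus the sum of $m_{lj'}$ over all $j'$ in earlier classes. Then $1+\sum_jm_{lj}$ is the product, over the classes, of one plus the class size, which is at most $16k$. Define
$$Q_l=\delta_l\prod_{j\ne l}\Big(\frac{\delta_j}{1+\Delta_{lj}}\Big)^{m_{lj}},\qquad P=(4L)^{32k}\sum_lQ_l^2 .$$
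This is a polynomial of degree at most $32k$.

Given $a$, let $o$ be an index minimizing $\delta_o$. Then $\delta_o\le\delta\le2L\delta_o$. If $\delta\ge1$, then $\delta_j\ge\max(1/(2L),\Delta_{oj}/2)\ge(1+\Delta_{oj})/(4L)$ for all $j$. Thus $Q_o\ge(4L)^{-16k}$ and $P(a)\ge1$.

For the upper bound, use $\delta_j\le(1+\delta)(1+\Delta_{oj})$. This immediately gives $Q_o\le\delta(1+\delta)^{16k-1}$. For $l\ne o$, we bound the factors of $Q_l$ as follows.

- The factor $\delta_l$ is at most $(1+\delta)(1+\Delta_{lo})$. So is $\delta_j/(1+\Delta_{lj})$ for each $j$ in a class before that of $o$. Counted with multiplicity, there are $m_{lo}$ such factors.
- The index $o$ contributes at most $(\delta/(1+\Delta_{lo}))^{m_{lo}}$, which cancels these powers of $1+\Delta_{lo}$.
- Every other $j$ has $\Delta_{lo}\le\Gamma\Delta_{lj}$, so $\delta_j/(1+\Delta_{lj})\le(1+\delta)(1+\Gamma)$.

Hence $Q_l=O(\delta(1+\delta)^{16k-1})$ for all $l$, and $P(a)=O(\max(\delta,\delta^{32k}))$. ∎

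### Proof of Lemma 4

(a) Assume the family has more than $2D$ members, and work in its span. Choose a subfamily $\mathcal A$ of size $2D$ maximizing $\det\sum_{v\in\mathcal A}vv^T$, and let $u$ be another member. Deleting a vector from $\mathcal A\cup\{u\}$ multiplies the determinant by one minus its leverage score in that family. So $u$ has the smallest score, $\tau\le D/(2D+1)$. The least squared norm of a coefficient vector representing $u$ over $\mathcal A$ is $\tau/(1-\tau)\le1$.

(b) Let the sequence be $v_1,\dots,v_s$, of rank $D'$. Restrict to $D'$ coordinates on which projection is injective on its span. Call $v_j$ *new* if it lies outside the span of the earlier terms. Let $G_j$ be the sum of $v_iv_i^T$ over all $i$ such that $i\le j$ or $v_i$ is new. Then $G_0$ is a positive definite integer matrix, so $\det G_0\ge1$.

Suppose $v_j$ is not new. Any representation of $v_j$ by the vectors in $G_{j-1}$ puts coefficient zero on the later new vectors, since those are independent modulo the span of $v_1,\dots,v_j$. The least squared norm of such a representation is $v_j^TG_{j-1}^{-1}v_j$, which therefore exceeds $1$. Thus $\det G_j>2\det G_{j-1}$. Hadamard's inequality now gives $2^{s-D'}\le\det G_s\le s^{D'}$, so $s=O(D\log D)$. ∎

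### Proof of Lemma 5

We use the following case of the dual Sudakov inequality [PT86]. If $c_1,\dots,c_N$ have norm at most $1$, then a Euclidean ball of radius $\sqrt E$ has a $\frac18$-net of size $\exp(O(E\log N))$ in the seminorm $\max_j|\langle c_j,\cdot\rangle|$.

Fix a power of two $t\in[N^{-1/2},2]$, and let $P_j(w)=P_{u_j,t/\omega_j}(\langle x_j,w\rangle)$. These polynomials lie in a space of dimension at most $D$. For $w\in\mathcal N$, Lemma 2 gives $|P_j(w)|\le K(2\sqrt N)^q$, as well as
$$|h(w)_j|\ge t\ \Rightarrow\ |P_j(w)|\ge1,\qquad\qquad\sum_j\min(P_j(w)^2,1)\le\frac{4K^2}{t^2}.\tag{8}$$

Apply Lemma 4(a) repeatedly, each time removing a non-empty subfamily that it provides. This partitions $[N]$ into groups $A_1,A_2,\dots$ of size at most $2D$. Whenever $g\le g'$, each $P_j$ with $j\in A_{g'}$ is a short combination of the polynomials in $A_g$.

An index $a$ is a pair $(t,G)$, where $G\in\{1,2,4,\dots\}$ is at most the number of groups. Set
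$$t_a=t,\qquad R_a=\bigcup_{G\le g<2G}A_g,\qquad E=\frac{4K^2}{Gt^2}.$$
By (8), for each $w\in\mathcal N$ there is a $g\le G$ such that the vector $v=(P_j(w))_{j\in A_g}$ satisfies $\sum_j\min(v_j^2,1)\le E$. For $j\in R_a$ we have $P_j(w)=\langle c_j,v\rangle$, where $\|c_j\|\le1$ and $c_j$ depends on $w$ only through $g$.

If $E<1$, then $\|v\|<1$, so $|P_j(w)|<1$ on $R_a$. In this case let $J_a(w)=\emptyset$ for all $w$.

If $E\ge1$, record $g$ and the at most $E$ entries of $v$ that exceed $1$ in absolute value, rounded to multiples of $1/(8\sqrt N)$. The rest of $v$ has norm at most $\sqrt E$, and we record its nearest point in the net above. There are $\exp(O(E\log N))$ possible records. Each gives estimates $\tilde P_j$ with $|\tilde P_j-P_j(w)|\le1/4$ for all $j\in R_a$. Let $J_a(w)=\{j\in R_a:|\tilde P_j|\ge3/4\}$.

In both cases,
$$\{j\in R_a:|h(w)_j|\ge t\}\ \subseteq\ J_a(w)\ \subseteq\ \{j:|P_j(w)|\ge1/2\}.$$
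The first inclusion gives (i), since any $|h(w)_j|\ge2/\sqrt N$ lies in $[t,2t)$ for one of our values of $t$, and for each $t$ the sets $R_a$ partition $[N]$. The second inclusion and (8) give (ii). Finally, $t^2|R_a|\log M_a\le t^2\cdot2DG\cdot O(E\log N)=O(D\log N)$, which is (iii). ∎

### Proof of Lemma 6

Let $h(w)=(F(w)-u)/\rho$ and $\xi=(y-u)/\rho$, both of norm at most $1$. After adjusting $\gamma$ by a constant factor, it suffices to minimize $\ell(w)=\|h(w)\|^2-2\langle h(w),\xi\rangle$ over $\mathcal N$ to expected additive error $O(\gamma)$.

*Reducing the number of rows.* This step makes no queries. By Lemmas 3 and 4(a), there are $w_1,\dots,w_s\in\mathcal N$ with $s\le2D$ and $h(w)_i^2\le K^2\sum_jh(w_j)_i^2$ for all $w\in\mathcal N$. Hence $h(w)_i^2\le\Lambda p_i$ for a known probability vector $p$ and $\Lambda=2K^2D$.

Draw a sampling matrix $S$ with $N$ rows from $p$, and let $\ell_S(w)=\|Sh(w)\|^2-2\langle Sh(w),S\xi\rangle$. This is a sum of $N$ i.i.d. terms, and its mean is $\ell(w)$. Entries of $Sh(w)$ are at most $\sqrt{\Lambda/N}$ in absolute value, so the vector of terms has norm at most $(\Lambda+2\sqrt\Lambda\|S\xi\|)/\sqrt N$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
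$$\mathbb E\max_{w\in\mathcal N}|\ell_S(w)-\ell(w)|=O\Big(\Lambda\sqrt{\log(2|\mathcal N|)/N}\Big).$$
This is at most $\gamma$ for some $N=\mathrm{poly}(A/\gamma)$. The same bound with $\xi=0$ shows that $\max_w\|Sh(w)\|>2$ has probability at most $\gamma$. On that event we return an arbitrary point of $\mathcal N$, whose excess loss is at most $4$.

From here on, write $h,\xi,\ell$ for $Sh,S\xi,\ell_S$. Lemma 5 applies to $h$, and each entry of $\xi$ costs one query. Since $\mathbb E\|\xi\|^2\le1$, it suffices to achieve expected error $O(\gamma)(1+\|\xi\|^2)$ for fixed $S$.

*The regularizer.* For a distribution $\pi$ on $\mathcal N$, let $\pi^a$ be the law of $J_a(w)$ when $w\sim\pi$. With $H$ denoting Shannon entropy, define
$$\Psi(\pi)=-H(\pi)-\sum_at_a^2|R_a|H(\pi^a).$$
This function is convex. By (iii), its range has length at most $W=\log|\mathcal N|+O(D\log^3N)$. For $\pi$ of full support, its Bregman divergence is
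$$\mathcal B=\mathcal B(\pi',\pi)=\mathrm{KL}(\pi'\|\pi)+\sum_at_a^2|R_a|\,\mathrm{KL}(\pi'^a\|\pi^a).$$
Define sampling scores
$$\nu_j(\pi)=\frac1N+\sum_a\Big(t_a^2\Pr_\pi[j\in J_a(w)]+\frac{\mathbf 1[j\in R_a]}{|R_a|}\Big).$$
By (ii), their sum $\nu$ is $O(\log^2N)$. We claim that for all $\pi'$ and $j$,
$$(\mathbb E_{\pi'}h_j-\mathbb E_\pi h_j)^2\le56\,\nu_j(\pi)\,\mathcal B(\pi',\pi).\tag{9}$$

Recall that the squared Hellinger distance $\sum_w(\sqrt{\pi'(w)}-\sqrt{\pi(w)})^2$ is at most $\min(2,\mathrm{KL}(\pi'\|\pi))$. By Cauchy–Schwarz, every function $g$ therefore satisfies
$$(\mathbb E_{\pi'}g-\mathbb E_\pi g)^2\le2\min(2,\mathcal B)\,(\mathbb E_\pi g^2+\mathbb E_{\pi'}g^2).\tag{10}$$
The Hellinger bound applied to $\pi'^a$ and $\pi^a$ gives
$$\Pr_{\pi'}[j\in J_a]\le2\Pr_\pi[j\in J_a]+2\,\mathrm{KL}(\pi'^a\|\pi^a).$$
Only indices $a$ with $j\in R_a$ contribute to (i), and these satisfy $1\le|R_a|\nu_j$. So (i) gives $\mathbb E_\pi h_j^2\le4\nu_j$ and $\mathbb E_{\pi'}h_j^2\le8\nu_j(1+\mathcal B)$. Substituting into (10) proves (9).

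*The learner.* In round $s=1,\dots,Q$, let $\pi_s$ minimize
$$\Psi_s(\pi)=\Psi(\pi)+\alpha\sum_{s'<s}\mathbb E_\pi\hat\ell_{s'},$$
where $\alpha>0$ is a step size. The entropy term ensures that $\pi_s$ has full support. Draw $j$ with probability $\nu_j/\nu$, using the scores of $\pi_s$. Query $\xi_j$ and set
$$\hat\ell_s(w)=\|h(w)\|^2-2h(w)_j\,\xi_j\,\nu/\nu_j .$$
Given the past, this is an unbiased estimate of $\ell(w)$. By (9), and by (10) with $g=\|h\|^2\le4$, every $\pi'$ satisfies
$$|\mathbb E_{\pi'}\hat\ell_s-\mathbb E_{\pi_s}\hat\ell_s|\le\beta_s\sqrt{\mathcal B(\pi',\pi_s)},\qquad\beta_s=8+15|\xi_j|\nu/\sqrt{\nu_j}.$$
Averaging over $j$ gives $\mathbb E\beta_s^2=O(\log^2N)(1+\|\xi\|^2)$.

First-order optimality gives $\Psi_s(\pi')=\Psi_s(\pi_s)+\mathcal B(\pi',\pi_s)$. Therefore
$$\Psi_{s+1}(\pi_{s+1})-\Psi_s(\pi_s)=\alpha\,\mathbb E_{\pi_{s+1}}\hat\ell_s+\mathcal B(\pi_{s+1},\pi_s)\ge\alpha\,\mathbb E_{\pi_s}\hat\ell_s-\alpha^2\beta_s^2/4 .$$
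Sum over $s$, bound $\Psi_{Q+1}(\pi_{Q+1})$ by the value of $\Psi_{Q+1}$ at a point mass on a minimizer of $\ell$, and take expectations. We obtain
$$\frac1Q\sum_s\mathbb E\big[\mathbb E_{\pi_s}\ell\big]-\min_{\mathcal N}\ell\le\frac W{\alpha Q}+O(\alpha\log^2N)(1+\|\xi\|^2).$$
Take $\alpha=\gamma/\log^2N$ and $Q=\lceil W/(\alpha\gamma)\rceil$, and return a sample from $\frac1Q\sum_s\pi_s$. This achieves the required error with $Q=\gamma^{-2}A\,\mathrm{polylog}(A/\gamma)$ queries. ∎
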